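\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Optimal Broadcast Time of Sequential Block Forwarding with Exponential Transfer Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Byzantine fault--tolerant blockchain, each candidate block must travel from its proposer to the other validators.
In Fujihara's model, $N$ fully connected validators push the block to random peers, and reaching all of them takes about $2\ln N$ mean transfer times.
That study leaves sequential forwarding as future work.
We determine how much it can gain when transfer times are independent and exponential.
Suppose that every validator follows a list of recipients fixed in advance.
For any lists, with probability tending to one, the broadcast takes at least
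$\ln N+2\sqrt{\ln N}-\frac12\ln\ln N+G_N-C$,
where $G_N$ is asymptotically Gumbel and $C$ is an absolute constant.
Lists built from random permutations attain this bound with $+C$ in place of $-C$.
They halve the leading term without acknowledgments or headers.
They remain optimal among lists, to first order, when validators are independently silent with a fixed probability.
Finally, if all validators are active, share a clock, and may adapt to headers in the messages they receive, the optimal time for pushing the block is $\ln N+\Theta(\ln\ln N)$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A blockchain with Byzantine fault--tolerant consensus adds a block only after several phases of communication among its validators.
Each validator can transmit only at a limited rate, so the block is relayed from one validator to another.
The order in which validators serve their peers therefore affects the block time.

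Fujihara~\cite{F2024} modeled block time as the sum of three independent broadcasts to all $N$ validators.
In each broadcast, the validators that hold the block send it to randomly selected peers.
This takes about $2N\ln N$ steps of the model, or $2\ln N$ mean transfer times.
Half of this time is spent reaching most validators, and the other half is spent finding the last few.
The conclusion of~\cite{F2024} suggests that validators should instead serve their peers in sequence.
It also calls for taking validator availability into account.

The benefit of a fixed sequence is not obvious.
If all transfers took equally long, a fixed schedule could double the number of informed validators in each round.
With random transfer times, validators fall out of step.
A sender does not know which peers have been reached, and a slow sender delays those that rely on it.
Every validator must therefore be listed by several senders, and this redundancy uses up time.

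In this paper, we find the best achievable balance up to an additive constant.
We work with a fully connected network, push transfers only, and independent exponential transfer times of mean one.
Put
\begin{equation}
t_N=2\sqrt{\ln N}-\tfrac12\ln\ln N,\qquad L_N=\ln N+t_N .
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We prove that no lists fixed in advance reach all validators before time $L_N+G_N-C$, except with vanishing probability (Theorem~\ref{thm:lower}).
The term $G_N$ is asymptotically Gumbel, and its distribution does not depend on the lists.
\item We construct lists that finish by time $L_N+G_N+C$ with probability tending to one (Theorem~\ref{thm:upper}).
Validator $u$ sends its $j$th copy to $\pi_j(u)$, where $\pi_1,\pi_2,\ldots$ are random permutations.
\item If validators are independently silent with a fixed probability $\beta$, we show that the optimal coefficient of $\ln N$ among lists is $1/(1-\beta)+1/\ln(1/\beta)$.
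The same lists attain it (Theorem~\ref{thm:silent}).
\item With no silent validators, we show that headers and a common clock reduce the optimal excess over $\ln N$ to order $\ln\ln N$, and no further (Theorem~\ref{thm:adaptive}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:theory} defines the model and proves the two main bounds.
Section~\ref{sec:discussion} treats block time, silent validators, and adaptive forwarding.
Section~\ref{sec:conclusion} concludes, and the appendices contain the remaining proofs.

\section{Related works}\label{sec:related}

In continuous time, random forwarding is equivalent to first--passage percolation on the complete graph.
Janson~\cite{J1999} proved that its completion time, minus $2\ln N$, converges to a sum of two independent Gumbel variables.
This agrees with the variance computed in~\cite{F2024}, although a single Gumbel law is used there.
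He and Fujihara~\cite{HF2026} later modeled the time to reach a quorum and fitted mixtures to block time data.
These studies analyze a given forwarding process and do not optimize it.

In synchronous rounds, random forwarding takes $\log_2N+\ln N+O(1)$ rounds in probability~\cite{P1987}.
Diks and Pelc~\cite{DP1996} studied synchronous broadcasting with fixed lists.
In the quasirandom protocol of Doerr, Friedrich, and Sauerwald~\cite{DFS}, each node follows a cyclic list from a random starting point.
On the complete graph, this leaves the leading term of the broadcast time unchanged~\cite{FH2009}.

The closest earlier result is due to Doerr and Fouz~\cite{DF2010}.
Their synchronous protocol follows a cyclic list and restarts at random when a recipient replies that it is already informed.
It finishes in $\log_2N+(2+\varepsilon)\sqrt{\ln N}$ rounds, and they show that a term of order $\sqrt{\ln N}$ is necessary for that protocol.
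As in our analysis, this term comes from a probability of missing a node whose exponent is quadratic in time.
Our construction uses neither rounds nor replies, and our lower bound covers all lists.
To our knowledge, the optimum over lists with exponential transfer times was not previously known.

Exploring forward from the source and backward from a target, as in our upper bound, is a standard method for weighted random graphs; see, e.g.,~\cite{ADL2013}.
Lower bounds of order $\ln\ln N$ based on the limited spread of knowledge are known in other gossip models~\cite{HM2014}.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Stochastic model of sequential forwarding}

A validator is \emph{informed} once it holds the block.
At time $0$, only the proposer is informed.
A \emph{schedule} gives each validator $u$ an infinite list $\sigma_u(1),\sigma_u(2),\ldots$ of validators.
Repeated entries and $u$ itself are allowed.
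The schedule may depend on the proposer and may be random, but it is independent of the transfer times.

Once informed, $u$ serves its list one entry at a time.
The durations of all transfers are independent exponential variables of mean one.
Let $\Gamma_{u,j}$ be the sum of the first $j$ durations of $u$, and let $\Gamma_j$ denote a generic variable with this distribution.
If $u$ becomes informed at time $\tau_u$, it delivers the block to $\sigma_u(j)$ at time $\tau_u+\Gamma_{u,j}$.
Let $\theta_K$ be the first time at which $K$ validators are informed.
The broadcast time is $T=\theta_N$, which may be infinite.

Random forwarding is the schedule with independent uniform entries.
With $i$ informed validators, the wait for the next one is then exponential with mean
\begin{equation}
\frac{N}{i(N-i)}=\frac1i+\frac1{N-i}. \label{eq:sojourn}
\end{equation}
Uniformization at rate $N$ gives exactly the chain of~\cite{F2024}, with $p(i,i+1)=i(N-i)/N^2$.
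Thus one unit of our time corresponds on average to $N$ steps of that chain.

We write \emph{w.h.p.} for ``with probability tending to one as $N\to\infty$.''
In lower bounds, this convergence is uniform over the forwarding rules considered.
We always assume that $N$ is sufficiently large.

\subsection{Early stage of the broadcast}

A Yule process jumps from $i$ to $i+1$ at rate $i$.
Its mean grows by the factor $e^y$ in time $y$.
It dominates the number of informed validators, because $i$ informed validators complete transfers at total rate $i$.

Let $i_r\le r$ be the number of informed validators just before the $r$th transfer in the network is completed.
Write the time between completions $r-1$ and $r$ as $\xi_r/i_r$.
By memorylessness, the $\xi_r$ are independent exponential variables of mean one, for every schedule.
Put $k=\lceil\ln N\rceil$ and
\begin{equation}
G_N=\sum_{r=1}^{k-1}\frac{\xi_r}{r}-\ln k .
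\end{equation}
The sum is distributed as the maximum of $k-1$ independent exponential variables.
Hence, for each fixed $y$,
\begin{equation}
\Pr(G_N\le y)=(1-e^{-y}/k)^{k-1}\longrightarrow e^{-e^{-y}} .
\end{equation}

\begin{lemma}\label{lem:early}
For every schedule and every $K$ with $k\le K\le N$, w.h.p.\ $\theta_K\ge\ln K+G_N-1$.
\end{lemma}

\begin{proof}
Informing $k$ validators takes at least $k-1$ transfers, so $\theta_k\ge\sum_{r<k}\xi_r/i_r\ge\ln k+G_N$.
The time that a Yule process needs to grow from $k$ to $K$ has mean at least $\ln(K/k)$ and variance at most $1/(k-1)$.
Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Probability of missing a validator}

Suppose that, for each $j$, a validator $v$ is the $j$th entry of one sender, and that these senders are distinct and start together.
Then $v$ is still waiting after time $t$ with probability $e^{-\Phi(t)}$, where
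\begin{equation}
\Phi(t)=-\sum_{j\ge1}\ln\Pr(\Gamma_j>t).
\end{equation}
The function $\Phi$ is nondecreasing on $[0,\infty)$.
Under random forwarding, the corresponding exponent is only about $t$.

\begin{lemma}\label{lem:phi}
For $t\ge2$,
\begin{equation}
\Phi(t)=\frac{t^2}{4}+\frac t2\ln t+O(t),
\end{equation}
and the terms with $j>t$ contribute $O(t)$.
\end{lemma}

The proof is given in Appendix~\ref{app:phi}.
With $x=2\sqrt{\ln N}$, we have $x^2/4=\ln N$ and $t_N=x-\ln x+\ln2$.
Substitution gives, for each fixed real $y$ and all large $N$,
\begin{equation}
\Phi(t_N+y)=\ln N+\bigl(y/2+O(1)\bigr)t_N, \label{eq:shift}
\end{equation}
where the implied constant does not depend on $y$.
Thus a constant shift in time absorbs any factor $e^{O(t_N)}$ in the probability of missing a validator.
Both proofs below use this fact.

\subsection{Lower bound for all schedules}

\begin{theorem}\label{thm:lower}
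There is an absolute constant $C$ such that every schedule satisfies $T\ge L_N+G_N-C$ w.h.p.
\end{theorem}

We use Harris's inequality~\cite{H1960}: increasing events of independent random variables are positively correlated, and an increasing event is negatively correlated with a decreasing one.
Here the variables are the transfer durations.

\begin{proof}
We may condition on the schedule.
Put $t=t_N-C_0$ and $K=\lceil Ne^{-t}\rceil$.
The constant $C_0$ is chosen below, and no implied constant depends on it.

If $\theta_K=\infty$, there is nothing to prove.
Otherwise, condition on the history up to $\theta_K$, delete the completed entries from the lists, and restart time at zero.
By memorylessness, we obtain the same model with $K$ initially informed validators, which we call \emph{sources}.
We now use $\sigma_u$, $\tau_u$, and $\Gamma_{u,j}$ for this restarted process.
We claim that w.h.p.\ some validator is uninformed at time $2t$.
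By Lemma~\ref{lem:early}, this gives
\[
T\ge\ln K+G_N-1+2t\ge L_N+G_N-C_0-1 .
\]

\emph{Step 1: many validators can be missed.}
Define
\[
c(v)=-\sum_{(u,j):\,\sigma_u(j)=v}\ln\Pr(\tau_u+\Gamma_{u,j}>2t).
\]
The events in this sum are increasing.
If $v$ is not a source, their intersection is $\{\tau_v>2t\}$, so
\begin{equation}
\Pr(\tau_v>2t)\ge e^{-c(v)}. \label{eq:harris}
\end{equation}

We bound $\sum_vc(v)$ by grouping its terms by sender.
Let $m_u=\inf\{y\ge0:\Pr(\tau_u\le y)\ge1/2\}$, possibly infinite, and let $z_u=\max(2t-m_u,0)$.
The time $\tau_u$ does not depend on the durations of $u$ itself.
Therefore
\[
\Pr(\tau_u+\Gamma_{u,j}>2t)\ge\tfrac12\Pr(\Gamma_j>z_u).
\]
We use this bound for $j\le2t$, and the lower bound $\Pr(\Gamma_j>2t)$ for $j>2t$.
By Lemma~\ref{lem:phi} and $z_u\le2t$, sender $u$ contributes at most
\begin{equation}
\Phi(z_u)+O(t)\le\Phi(t)+O(t)\bigl(1+(z_u-t)^+\bigr). \label{eq:sender}
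\end{equation}

The expected number of informed validators at time $y$ is at most $Ke^y$.
Hence at most $2Ke^y$ validators have $m_u\le y$.
For $0\le x\le t$, it follows that at most $2Ke^{t-x}\le4Ne^{-x}$ validators have $z_u>t+x$.
Integrating over $x$ gives $\sum_u(z_u-t)^+\le4N$.

By Eq.~\eqref{eq:sender}, the average of $c(v)$ is therefore at most some $M=\Phi(t)+O(t)=O(t^2)$.
Markov's inequality shows that at least $N/(t+1)$ validators satisfy
\begin{equation}
c(v)\le(1+1/t)M=\Phi(t)+O(t). \label{eq:cheap}
\end{equation}

\emph{Step 2: being missed is nearly a local event.}
A \emph{path} consists of distinct validators $u_0,\ldots,u_h$ and indices $j_1,\ldots,j_h$ with $u_i=\sigma_{u_{i-1}}(j_i)$.
We allow $h=0$.
Its \emph{weight} is $d=\sum_i j_i$.
Its \emph{duration} is $\sum_i\Gamma_{u_{i-1},j_i}$, which is distributed as $\Gamma_d$.
The time $\tau_v$ is the least duration of a path from a source to $v$.
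At most $2^{d-1}$ paths of weight $d\ge1$ start at any validator, since $d$ has $2^{d-1}$ compositions.

Put $D=\lceil10t\rceil$, and call a path \emph{light} if its weight is at most $D$.
Let $A_v$ be the event that no light path from a source to $v$ has duration at most $2t$.
Let $H_v$ be the event that some path to $v$ of weight greater than $D$ has duration at most $2t$.
Then $A_v$ is increasing, $H_v$ is decreasing, and
\begin{equation}
A_v\setminus H_v\subseteq\{\tau_v>2t\}\subseteq A_v. \label{eq:local}
\end{equation}
Since $\Pr(\Gamma_d\le2t)\le e^{6t}E[e^{-3\Gamma_d}]=e^{6t}4^{-d}$,
\begin{equation}
\sum_v\Pr(H_v)\le Ne^{6t}2^{-D}\le Ne^{-t/2}. \label{eq:heavy}
\end{equation}

Let $B(v)$ be the set of validators that have a light path to $v$.
The event $A_v$ depends only on the durations of validators in $B(v)$.
Each validator belongs to at most $2^D$ of these sets.
Thus at most $N4^D$ ordered pairs $(v,v')$ have $B(v)\cap B(v')\neq\emptyset$.

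\emph{Step 3: one validator is missed.}
From the validators satisfying Eq.~\eqref{eq:cheap}, discard the sources, those with $\Pr(H_v)>1/t$, and those for which $B(v)$ meets $B(v')$ for more than $t^24^D$ validators $v'$.
By Step 2, we discard at most $K+Nte^{-t/2}+N/t^2$ validators, so at least $N/(2t)$ remain.

A greedy choice among these gives a set $W$ for which the sets $B(v)$, $v\in W$, are pairwise disjoint and
\[
|W|\ge N/(2t^34^D)\ge Ne^{-14t}.
\]
Equations~\eqref{eq:harris}, \eqref{eq:cheap}, and~\eqref{eq:local} give
\[
\sum_{v\in W}\Pr(A_v)\ge Ne^{-\Phi(t)-O(t)}.
\]
By Eq.~\eqref{eq:shift}, this exceeds $t$ when $C_0$ is a large enough absolute constant.
Choose $W'\subseteq W$ such that $\mu=\sum_{v\in W'}\Pr(A_v)$ lies in $[\sqrt t,\sqrt t+1]$.

The events $A_v$, $v\in W'$, are independent.
The probability that none occurs is thus at most $e^{-\mu}=o(1)$.
By Harris's inequality,
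\[
\sum_{v\in W'}\Pr(A_v\cap H_v)\le\mu/t=o(1).
\]
So w.h.p.\ some event $A_v\setminus H_v$ occurs, and Eq.~\eqref{eq:local} proves the claim.
\end{proof}

\subsection{A schedule that attains the bound}

Step 1 above suggests that every validator should appear equally often in each list position.
Let $\pi_1,\pi_2,\ldots$ be independent uniform permutations of the validators.
The \emph{permutation schedule} is
\begin{equation}
\sigma_u(j)=\pi_j(u).
\end{equation}
Each list, viewed alone, has the same distribution as under random forwarding.
The gain comes entirely from the dependence between lists.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the permutation schedule satisfies $T\le L_N+G_N+C$ w.h.p.
By averaging, the same holds for some deterministic schedule for each $N$ and each proposer.
\end{theorem}

\begin{proof}
\emph{Step 1: reaching most validators.}
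Reveal $\pi_j(u)$ only when $u$ completes its $j$th transfer.
Given the history, the permutations are independent and uniform subject to the revealed values.
The next recipient is therefore uniform on a set that contains all uninformed validators.
With $i$ informed validators, it is new with probability at least $(N-i)/N$.

Put $\eta=1/250$ and $K=N-\lceil\eta N\rceil$, and note that $\ln250<6$.
The first $k-1$ recipients are all new with probability at least $1-k^2/N$, and in that case $\theta_k=\ln k+G_N$.
The time $\theta_K-\theta_k$ is dominated by a sum of independent exponential variables with the means in Eq.~\eqref{eq:sojourn}, for $k\le i<K$.
This sum has mean at most $\ln(N/k)+\ln250+o(1)$ and variance $o(1)$.
Hence w.h.p.
\begin{equation}
\theta_K\le\ln N+G_N+6. \label{eq:most}
\end{equation}

The number of transfers completed by $\theta_K$ is dominated by a sum of independent geometric variables with means $N/(N-i)$, for $i<K$.
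This sum has mean at most $N\ln250$ and variance $O(N)$.
So w.h.p.\ at most $6N$ transfers have been completed.

Condition on such a history and restart time at $\theta_K$.
Let $U$ be the set of uninformed validators, and put $\tau_w=0$ for $w\notin U$.
Let $\Gamma_{w,i}$ now be the sum of the first $i$ durations of $w$ after the restart.
These durations are fresh independent variables.
If $w$ has not yet served $\pi_i(w)$, it does so by time $\tau_w+\Gamma_{w,i}$.

\emph{Step 2: exploring the senders of one validator.}
Put $t=t_N+C_0$ and $J=\lfloor t\rfloor$.
Again, no implied constant depends on $C_0$.
Fix $v\in U$ and examine branches $j=1,\ldots,J$ in turn.

In branch $j$, first draw $u=\pi_j^{-1}(v)$, that is, reveal its value.
If $u\in U$, then for $i=12,\ldots,J$ draw $w_i=\pi_i^{-1}(u)$ and reveal $\Gamma_{w_i,i}$.
Finally, reveal $\Gamma_{u,j}$.
We \emph{abandon} the branch as soon as a draw returns $v$ or a validator drawn earlier in any branch.
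A branch that is not abandoned therefore uses only fresh durations.

There are at most $J^2$ draws in all.
Each is uniform over the validators whose image under the relevant permutation is unrevealed.
There are always at least $\eta N-J^2$ candidates.
Given the earlier branches, a branch is thus abandoned with probability $O(J^3/N)$.

At most $N/2$ validators completed $12$ or more transfers before the restart.
Each $w_i$ therefore has at least $N/2-J^2$ candidates, and it lies in $U$ with conditional probability at most $3\eta$.

\emph{Step 3: bounding one branch.}
All probabilities in this step are conditional on the earlier branches.
Let $F$ be the event that the branch is not abandoned.
On $F$, put $X=0$ if $u\notin U$.
Otherwise, put
\[
X=\min\bigl(\{t\}\cup\{\Gamma_{w_i,i}:w_i\notin U\}\bigr).
\]
If $X<t$, then $\tau_u\le X$.

Let $40\le y<t$ and $12\le i\le y/2$.
Then
\[
\Pr(\Gamma_i>y)\le2^ie^{-y/2}\le(2/e)^{y/2}\le\eta .
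\]
The event $X>y$ requires that $w_i\in U$ or $\Gamma_{w_i,i}>y$ for every such $i$.
Since $4\eta<e^{-4}$, successive conditioning gives
\[
\Pr(F,\ X>y)\le(4\eta)^{y/2-12}\le e^{48-2y}.
\]
As $X\le t$, it follows that $E[e^X\mathbf 1_F]=O(1)$.

A Poisson process of rate one has no point in $(t-x,t]$ with probability $e^{-x}$.
Hence $\Pr(\Gamma_j>t-x)\le e^x\Pr(\Gamma_j>t)$ for $0\le x\le t$.
Say that the branch \emph{fails} if it is abandoned or $X+\Gamma_{u,j}>t$.
It fails with probability at most
\[
E[e^X\mathbf 1_F]\Pr(\Gamma_j>t)+O(J^3/N)=O(1)\Pr(\Gamma_j>t),
\]
where we used $\Pr(\Gamma_j>t)\ge e^{-t}=N^{-o(1)}$.

\emph{Step 4: reaching every validator.}
If $\tau_v>t$, then all $J$ branches fail.
By Step 3 and Lemma~\ref{lem:phi},
\[
\Pr(\tau_v>t)\le e^{O(t)}\prod_{j\le J}\Pr(\Gamma_j>t)=e^{-\Phi(t)+O(t)}.
\]
By Eq.~\eqref{eq:shift}, this is $o(1/N)$ for a large enough absolute constant $C_0$.
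A union bound over $U$ and Eq.~\eqref{eq:most} complete the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

We first return to block time.
We then relax two assumptions: that every validator forwards the block, and that recipients are fixed in advance.

\subsection{Consequences for block time}

Suppose, as in~\cite{F2024}, that the block time $\tau_{block}$ is the sum of three independent complete broadcasts.
Theorems~\ref{thm:lower} and~\ref{thm:upper} show that permutation schedules give
\begin{equation}
\bigl|\tau_{block}-3L_N-G_N^{(1)}-G_N^{(2)}-G_N^{(3)}\bigr|\le3C
\end{equation}
w.h.p., where the $G_N^{(i)}$ are independent copies of $G_N$.
The lower half of this estimate holds for all schedules.
Sequential forwarding thus lowers the leading term from $6\ln N$ to $3\ln N$.
Up to a bounded error, the remaining fluctuation is a sum of three Gumbel variables, which is the form proposed in~\cite{F2024}.

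This conclusion concerns complete broadcasts.
By Eq.~\eqref{eq:sojourn}, random forwarding already reaches any fixed fraction below one in time $\ln N+O(1)$ in probability, which is optimal by Lemma~\ref{lem:early}.
Also, we have not optimized $C$, so the bounds give no numerical prediction for the value $N=175$ used in~\cite{F2024}.

\subsection{Silent validators}

Suppose that each validator other than the proposer is \emph{silent} with probability $\beta$, independently of the others, the schedule, and the durations.
A silent validator never transmits, and the others are \emph{active}.
Let $T_\beta$ be the time at which all active validators are informed.

\begin{theorem}\label{thm:silent}
Fix $0<\beta<1$ and $\varepsilon>0$, and put
\[
c_\beta=\frac1{1-\beta}+\frac1{\ln(1/\beta)} .
\]
Every schedule satisfies $T_\beta\ge(c_\beta-\varepsilon)\ln N$ w.h.p.
The permutation schedule satisfies $T_\beta\le(c_\beta+\varepsilon)\ln N$ w.h.p.
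\end{theorem}

The proof is given in Appendix~\ref{app:silent}.
Under random forwarding, a transfer goes to an active validator with probability about $1-\beta$, so the coefficient is $2/(1-\beta)$.
This exceeds $c_\beta$ for every $\beta$.
For $\beta=1/3$, the coefficients are $3$ and approximately $2.41$.
The permutation schedule does not need to know $\beta$.

\subsection{Adaptive forwarding}

Assume again that all validators are active.
Give each validator an independent Poisson clock of rate one.
In an \emph{adaptive protocol}, an informed validator sends the block and an arbitrary header to one validator at each ring of its clock.
The recipient and header may depend on the current time, shared random bits, and the sender's \emph{history}, meaning its earlier transfers and received messages with their times.
A transfer gives the sender no reply.
Schedules are a special case.
The definition of $G_N$ and the proof of Lemma~\ref{lem:early} apply unchanged.

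\begin{theorem}\label{thm:adaptive}
Every adaptive protocol satisfies
\[
T\ge\ln N+\ln\ln N+G_N-4\quad\text{w.h.p.}
\]
There is an adaptive protocol with headers of $O(\ln^2N)$ bits that satisfies $T\le\ln N+O(\ln\ln N)$ w.h.p.
\end{theorem}

The proof is given in Appendix~\ref{app:adaptive}.
A coordinator that always knew who is uninformed could realize the Yule process and finish in time $\ln N+G_N+o(1)$ in probability.
Relying on local information therefore costs a term of order $\ln\ln N$.
Fixing the lists in advance raises this cost to $t_N+O(1)$.

\section{Conclusion}\label{sec:conclusion}

We determined, up to a bounded error, the best broadcast time that fixed lists can achieve with independent exponential transfer times.
It is $\ln N+2\sqrt{\ln N}-\frac12\ln\ln N$ plus an asymptotically Gumbel term, and random permutations attain it.
We also found the optimal leading coefficient for lists with randomly silent validators, and the order of the second term for adaptive push protocols without failures.

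We have not proved that the bounded error for the permutation schedule converges to a constant, which would give an exact Gumbel limit.
The optimal coefficient of $\ln\ln N$ for adaptive protocols also remains open.
Other transfer time distributions and adversarially chosen silent validators require further analysis.

\appendices

\section{Proof of Lemma~\ref{lem:phi}}\label{app:phi}

Put $m=\lfloor t\rfloor$.
For $j>m$,
\[
\Pr(\Gamma_j>t)\ge\Pr(\Gamma_{m+1}>m+1)\ge c
\]
for an absolute constant $c>0$, by the central limit theorem.
Hence $-\ln\Pr(\Gamma_j>t)\le\Pr(\Gamma_j\le t)/c$.
Since $\sum_j\Pr(\Gamma_j\le t)=t$, these terms contribute $O(t)$.

Let $p_i=e^{-t}t^i/i!$, so that $\Pr(\Gamma_{i+1}>t)=p_0+\cdots+p_i$.
For $1\le l\le i<m$, we have $p_{l-1}/p_l=l/t\le i/m$.
Thus, for $0\le i<m$,
\[
p_i\le\Pr(\Gamma_{i+1}>t)\le\frac{p_i}{1-i/m}.
\]
Moreover, $\prod_{i<m}(1-i/m)^{-1}=m^m/m!\le e^m$.
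It follows that $\Phi(t)=-\sum_{i<m}\ln p_i+O(t)$.

Put $h(x)=1-x+x\ln x$, with $h(0)=1$.
Stirling's formula gives
\[
-\ln p_i=t\,h(i/t)+\tfrac12\ln(i+1)+O(1).
\]
The function $h$ decreases from $1$ to $0$ on $[0,1]$ and has integral $1/4$.
Therefore $\sum_{i<m}h(i/t)=t/4+O(1)$.
Together with $\sum_{i<m}\ln(i+1)=t\ln t+O(t)$, this proves the lemma.

\section{Proof of Theorem~\ref{thm:silent}}\label{app:silent}

Fix a small $\delta>0$.
Implied constants may depend on $\beta$ and $\delta$.
We reveal whether a validator is silent when it first receives the block.
The word ``informed'' includes silent recipients.

\subsection{Lower bound}

Condition on the schedule and put $K=\lceil N/\ln^3N\rceil$.
Each transfer informs a new active validator with conditional probability at most $1-\beta$.
The expected number of active informed validators at time $y$ is thus at most $e^{(1-\beta)y}$.
Integrating, the expected number of all informed validators is $O(e^{(1-\beta)y})$.
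By Markov's inequality, w.h.p.
\[
\theta_K\ge(1-\delta)\ln N/(1-\beta).
\]
There are w.h.p.\ more than $K$ active validators, in which case $\theta_K=\infty$ implies $T_\beta=\infty$.
We may therefore restart at $\theta_K<\infty$, as in Theorem~\ref{thm:lower}.
Put
\[
t=\frac{(1-\delta)\ln N}{(1+\delta)^2\ln(1/\beta)},\qquad J=\lfloor(1+\delta)t\rfloor .
\]

Let $B(v)$ be the set of validators $u\ne v$ that list $v$ among their first $J$ remaining entries.
The average size of $B(v)$ is at most $J$.
So at least $\delta N/(1+\delta)$ validators have $|B(v)|\le(1+\delta)J$.

Let $H_v$ be the event that $\Gamma_{u,j}\le t$ for some entry $\sigma_u(j)=v$ with $j>J$.
A Chernoff bound gives
\[
\sum_v\Pr(H_v)\le N\sum_{j>J}\Pr(\Gamma_j\le t)\le Ne^{-\Omega(t)}.
\]
Discard $v$ if $\Pr(H_v)>1/t$, or if $B(v)\cup\{v\}$ contains an informed validator.
The latter condition excludes at most $K(J+1)=o(N)$ validators.
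Thus $\Omega(N)$ validators with $|B(v)|\le(1+\delta)J$ remain.
Each validator lies in at most $J+1$ of the sets $B(v)\cup\{v\}$.
We can therefore select $\Omega(N/J^2)$ remaining validators for which these sets are pairwise disjoint.

For a selected $v$, the probability that $v$ is active and all of $B(v)$ is silent is at least
\[
(1-\beta)\beta^{(1+\delta)J}\ge(1-\beta)N^{-1+\delta}.
\]
These events are independent, so w.h.p.\ one of them occurs.
Take the first such $v$ in a fixed order.
This choice is independent of the durations, so $H_v$ occurs with probability at most $1/t$.
Otherwise, $v$ is still uninformed at time $t$.
Thus $T_\beta>\theta_K+t$ w.h.p., which gives the bound for small $\delta$.

\subsection{Upper bound}

Let $\theta$ be the time at which $\lceil\delta N\rceil$ transfers have been completed, and put $\rho=(1-2\delta)(1-\beta)$.
As in Step 1 of Theorem~\ref{thm:upper}, each of these transfers informs a new active validator with conditional probability at least $\rho$.
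So w.h.p.\ at least $\rho\delta N/2$ active validators are informed at $\theta$.
Until $\theta$, their number dominates a Yule process run at speed $\rho$.
That process exceeds $N$ by time $(1+\delta)\rho^{-1}\ln N$ w.h.p.
Hence $\theta\le(1+\delta)\rho^{-1}\ln N$ w.h.p.

Condition on such a history and restart time.
Put
\[
i_0=\lceil8/\rho\rceil,\qquad
J=\left\lceil\frac{(1+\delta)\ln N}{\ln(1/(\beta+3\delta))}\right\rceil .
\]
At most $\rho\delta N/4$ validators have completed $i_0$ or more transfers.
At least $\rho\delta N/4$ active informed validators have therefore completed fewer.

Fix an uninformed $v$ and explore $J$ branches as in Theorem~\ref{thm:upper}.
In branch $j$, draw $u=\pi_j^{-1}(v)$ and reveal whether it is silent.
If $u$ is uninformed and active, draw $\pi_i^{-1}(u)$ for $i_0\le i\le\sqrt J$.
Given the earlier branches, the branch is abandoned with probability $o(1)$.
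The validator $u$ is already informed with probability at most $\delta+o(1)$.
If it is uninformed and not drawn before, it is silent with probability $\beta$.

Each subsequent draw is active and informed with conditional probability at least $\rho\delta/5$.
With probability $1-o(1)$, one of them is.
In that case, $v$ is informed within a sum of at most $J+\sqrt J$ fresh durations.
This sum is at most $(1+\delta)J$ with probability $1-o(1)$.

All these error terms are uniform in $j$.
Each branch thus fails to establish $\tau_v\le(1+\delta)J$ with conditional probability at most $\beta+3\delta$.
All branches fail with probability at most $(\beta+3\delta)^J\le N^{-1-\delta}$.
A union bound gives $T_\beta\le\theta+(1+\delta)J$ w.h.p., which proves the bound for small $\delta$.

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\subsection{Lower bound}

Fix the shared random bits and put $K=\lfloor N/2\rfloor$.
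We may assume $\theta_K<\infty$.
Condition on the run up to $\theta_K$, and measure time from that moment.
Let $U$ be the uninformed set, and let $Z$ be the number of its members still uninformed at time $t=\ln\ln N-\ln9$.
Since $1+\ln2+\ln9<4$, Lemma~\ref{lem:early} reduces the claim to showing that $Z>0$ w.h.p.

\emph{Mean of $Z$.}
The \emph{target} of an informed validator is the recipient it would choose if its clock rang now.
Fix $v\in U$.
We construct a \emph{shadow run} from the same state, using an independent auxiliary Poisson clock for each validator.

Initially only $v$ is \emph{marked}.
A validator is \emph{blocked} while it is marked or its target in the shadow run is $v$.
The shadow run uses a validator's auxiliary clock while it is blocked, and its real clock otherwise.
Whenever a blocked validator sends in the shadow run, we mark both it and its recipient.
This adds at most one mark, since either the sender is already marked or the recipient is $v$.

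The choice between the two clocks depends only on the past.
The used rings and the unused rings therefore form two independent families of Poisson processes of rate one.
In particular, the shadow run has the same law as the real run.
Let $R_v(y)$ be the total blocked time of all validators up to time $y$.
Given the shadow run, the probability that no real clock rings in $[0,t]$ while its owner is blocked is $e^{-R_v(t)}$.

On that event, induction over the rings shows that unmarked validators have the same histories in both runs.
Every real transfer then comes from an unblocked validator, so none goes to $v$.
With $h_v(y)=E[R_v(y)]$, Jensen's inequality gives
\[
\Pr(v\text{ is uninformed at time }t)\ge e^{-h_v(t)}.
\]

The expected number of marks at time $y$ is at most $1+h_v(y)$.
Let $a_v(y)$ be the expected number of validators with target $v$ at time $y$.
It is the same in the real and shadow runs, so $\sum_va_v(y)\le N$.
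We have
\[
h_v(y)\le\int_0^y\bigl(1+h_v(x)+a_v(x)\bigr)\,dx .
\]
As $|U|\ge N/2$, the average $\bar h$ of $h_v$ over $U$ satisfies $\bar h(y)\le\int_0^y(3+\bar h(x))\,dx$.
Gronwall's inequality gives $\bar h(t)\le3e^t=\frac13\ln N$.
A second use of Jensen's inequality yields $E[Z]\ge N^{2/3}/2$.

\emph{Variance of $Z$.}
Let $\Delta_{u,y}Z$ be the change in $Z$ when one ring of $u$ is added at time $y$.
The Poincar\'e inequality for square--integrable functions of a Poisson process~\cite[Ch.~18]{LP2017} states that
\[
\operatorname{Var}[Z]\le\sum_u\int_0^tE[(\Delta_{u,y}Z)^2]\,dy .
\]
The added ring affects the histories of at most two validators.
Each later ring of an affected validator affects at most two more, namely its recipients with and without the added ring.
Thus $|\Delta_{u,y}Z|$ is dominated by $2Y$, where $Y$ is the size at time $2t$ of a Yule process started from one.
This variable is geometric with mean $e^{2t}$, so $E[Y^2]\le2e^{4t}$.
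Hence $\operatorname{Var}[Z]\le8Nte^{4t}=o(N^{4/3})$, and Chebyshev's inequality gives $Z>0$ w.h.p.

\subsection{Upper bound}

Put $a=\lceil\ln N\rceil$ and $g=7a^2$.
Partition the validators in advance into groups of size between $g$ and $2g$.
The protocol has three stages.

\emph{Stage 1.}
Use random forwarding for time $\ln N+3\ln\ln N$.
By Eq.~\eqref{eq:sojourn}, the time until at most $N/\ln^2N$ validators remain uninformed has mean $\ln N+2\ln\ln N+O(1)$ and bounded variance.
So w.h.p.\ this happens within the stage.
Given its size, the uninformed set is a uniform subset of the validators other than the proposer.
A given group then has at least $a$ uninformed members with probability at most
\[
\binom{2g}{a}\left(\frac2{\ln^2N}\right)^a=o(1/N).
\]
We may thus assume that in every group the set $Q$ of informed members omits fewer than $a$ members.
Its size $q$ is at least $g-a\ge6a^2$.

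\emph{Stage 2.}
Each member of $Q$ starts with a set containing only its own name.
At each ring, it sends this set to a uniformly random member of the group.
Recipients in $Q$ add the names to their own sets.
The header needs at most $2g$ bits.
The stage consists of two windows, each of length $22\ln g$.

Fix a window and a subset of $Q$ of size $a$.
Consider the members of $Q$ reached from this subset by chains of transfers within the window, including the subset itself.
Their number increases from $i$ at rate at least $r_i=i(q-i)/(2g)$.
For $a\le i<q-a$, we have $r_i\ge a/3$ and $\sum_i1/r_i\le5\ln g$.
Put $\lambda=a/6$.
The probability that fewer than $q-a$ members are reached is at most
\[
e^{-22\lambda\ln g}\prod_i(1-\lambda/r_i)^{-1}\le e^{-12\lambda\ln g}=g^{-2a},
\]
where we used $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$.
There are at most $(2g)^a$ subsets, and $(2/g)^a=o(1/N)$.
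So w.h.p., in both windows and in all groups, every such subset reaches at least $q-a$ members of $Q$.

In the first window, all but fewer than $a$ names from $Q$ reach at least $a$ members.
Otherwise, $a$ names together would reach fewer than $a^2<q-a$ members.
In the second window, each of the successful names reaches all but at most $a$ members of $Q$.

For $u\in Q$, let $n_u$ be the number of group members missing from its final set.
Names outside $Q$, unsuccessful names, and successful names each contribute at most $aq$ to $\sum_un_u$.
Hence $\sum_un_u\le3aq$.

\emph{Stage 3.}
For one unit of time, each $u\in Q$ sends the block to uniformly random members among its $n_u$ missing ones, if there are any.
An uninformed member is missing from every set.
By the Cauchy--Schwarz inequality, it receives transfers at rate
\[
\sum_{u\in Q}\frac1{n_u}\ge\frac{q^2}{3aq}\ge2a .
\]
It therefore stays uninformed with probability at most $N^{-2}$.
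By a union bound, the broadcast is complete w.h.p.\ by time
\[
\ln N+3\ln\ln N+44\ln g+1=\ln N+O(\ln\ln N).
\]

\end{document}
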